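# The Worst-Case Channel for a Sorted List of Pilot Correlations in Sparse OFDM Channel Estimation

Claude

*Autonomous unpublished manuscript*

***Abstract*—In orthogonal frequency division multiplexing (OFDM) systems with S-sparse channels, Tsai, Chu and Huang rank pilot patterns by a weighted sum 𝕎 of the S−1 largest squared column correlations. Their error bound uses two moments of the Gramian matrix and presupposes that the support has been found. We ask what the sorted correlations guarantee in the worst case. When the support is known, the mean square error (MSE) is at most that of an explicit Toeplitz matrix describing equally spaced taps, provided that this matrix is positive definite. The bound is best possible for every list of S−1 correlations with sum at most 1/2. Moreover, if 𝕎 < 1/9, orthogonal matching pursuit (OMP) finds the support whenever the taps exceed an explicit multiple of the noise level. No larger constant is valid for all S. The analysis rests on a rearrangement inequality for systems of difference constraints modulo a power of a prime p ≥ 2S−1.**

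***Index Terms*—Compressed sensing; OFDM; pilot pattern; rearrangement inequality; orthogonal matching pursuit.**

## I. Introduction

A long multipath channel with few significant taps can be estimated from a small number of OFDM pilots. The pilot pattern selects rows of a Fourier matrix, and the accuracy of the estimate depends on the correlations between its columns. The tap positions are unknown when the pattern is chosen, so a guarantee must cover all of them.

The usual guarantees depend on the largest correlation, the mutual coherence $\mathbb M$. OMP recovers $S$ taps if $(2S-1)\mathbb M<1$ [2]–[4], and pilot patterns are often designed to make $\mathbb M$ small [5]. Cumulative versions of $\mathbb M$ are studied in [3], [6]. Tsai, Chu and Huang [1] exploit the fact that a correlation depends only on the lag between two taps. They sort the correlations and obtain their criterion $\mathbb W$ from the configuration that maximizes $\operatorname{tr}\mathbf G^2$, where $\mathbf G$ is the Gramian matrix of the active columns. In that configuration the taps are equally spaced, and closer taps are more strongly correlated.

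Is the same configuration also the worst for the estimation error itself? The MSE is proportional to $\operatorname{tr}\mathbf G^{-1}$, which involves closed walks of every length on the support. The rearrangement inequalities of Hardy, Littlewood and Gabriel [8] concern one linear equation, as do their versions modulo a prime [9]–[11]. Iterating them controls open walks, and hence extreme eigenvalues, but does not give the sharp bound for closed walks on a support. The lattice inequalities in [12], [13] require a kernel that already decreases with distance. On the real line, closed walks are covered by the Brascamp–Lieb–Luttinger inequality [14], and their use to compare traces is due to Luttinger [15].

In this work, we answer the question affirmatively for least squares (LS) and linear minimum MSE (LMMSE) estimation on a known support, whenever the extremal matrix is positive definite (Theorem 2). The tool is a rearrangement inequality for arbitrary graphs modulo a power of a prime $p\ge 2S-1$ (Theorem 1), which we have not found in the literature. The structure of the worst case then allows us to remove the support assumption of [1] when $\mathbb W<1/9$ and the taps are large enough relative to the noise (Theorem 3). Section IV shows in what sense these results are optimal.

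## II. Preliminaries

### A. System Model

Let $\Omega$ be a set of $P$ equal-power pilots among $N$ subcarriers. The channel $\mathbf h\in\mathbb C^L$, with $L\le N$, has support $\Delta=\{\Delta_0<\dots<\Delta_{S-1}\}$, where $S\ge2$. After normalization, the receiver observes $\mathbf\Phi\mathbf h+\mathbf v$. The columns of $\mathbf\Phi$ satisfy

$$\mathbf c_a^H\mathbf c_b=\phi_{b-a},\qquad \phi_\ell=\frac1P\sum_{\omega\in\Omega}e^{-j2\pi\omega\ell/N}.\tag{1}$$

Let $\mathbf\Psi$ consist of the columns indexed by $\Delta$, and write $\mathbf G=\mathbf\Psi^H\mathbf\Psi=\mathbf I+\mathbf E$. For white noise of variance $\sigma^2$ and a known support,

$$\mathrm{MSE}=\sigma^2\operatorname{tr}(\mathbf G+\mathbf V)^{-1}.\tag{2}$$

Here $\mathbf V=\mathbf 0$ for LS. For LMMSE with uncorrelated zero-mean taps of powers $\rho_a$, we have $\mathbf V=\operatorname{diag}(\sigma^2/\rho_a)$.

As in [1], OMP runs for $S$ iterations. Each iteration selects the column most correlated with the residual and refits by LS.

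### B. Sorted Correlations

The *plain list* $\mu_1\ge\mu_2\ge\cdots$ consists of the values $|\phi_\ell|$ for $1\le\ell<L$, followed by zeros. It is defined for every $N$. The two design metrics are

$$\mathbb M=\mu_1,\qquad \mathbb W=\sum_{m=1}^{S-1}(S-m)\mu_m^2.\tag{3}$$

For a long channel, the plain list contains duplicates, because $|\phi_{N-\ell}|=|\phi_\ell|$. If $N$ is a power of a prime $p\ge2S-1$, we also allow the *folded list*, which uses only the lags $1\le\ell\le\min\{L-1,(N-1)/2\}$. Its entries are no larger. The bounds below hold with either list.

### C. Rearrangement

Let $I_n$ contain the first $n$ terms of $0,1,-1,2,-2,\dots$. Equivalently,

$$I_n=\{x\in\mathbb Z:|x-\tfrac14|<n/2\}.$$

For a nonnegative function $g$ with finite support, $g^+$ denotes the function on $\mathbb Z$ that takes the values of $g$ in decreasing order along this sequence. The matrices describing the worst case are

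$$\mathbf T=(\mu_{|x-y|})_{x,y\in I_S},\qquad \mathbf G_\star=\mathbf I-\mathbf T,\tag{4}$$

where $\mu_0=0$. We write $\lambda=\lambda_{\max}(\mathbf T)$. The diagonal matrix $\mathbf V_\star$ carries the entries of $\mathbf V$ in increasing order along $0,1,-1,\dots$, so the strongest taps lie in the middle.

## III. Proposed Worst-Case Analysis

### A. Conventional Bound

Applying the trace inequality of [7], the analysis in [1] arrives at

$$\lambda_{\min}(\mathbf G)\ge\lambda_{\mathbb W}=1-\sqrt{2\mathbb W(1-1/S)}.\tag{5}$$

We have $\operatorname{tr}\mathbf T=0$ and $\operatorname{tr}\mathbf T^2=2\mathbb W$. The eigenvalues of $\mathbf T$ other than $\lambda$ sum to $-\lambda$, so $2\mathbb W\ge\lambda^2+\lambda^2/(S-1)$. Thus $1-\lambda\ge\lambda_{\mathbb W}$, and a comparison with $\mathbf G_\star$ is always at least as strong as (5).

### B. A Rearrangement Inequality Modulo a Prime Power

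We first bound the dimension of a space of polynomials by a count of lattice points. The induction uses a deletion and restriction argument of the kind familiar from power ideals [16].

A *system* $\Sigma$ has a fixed point $x_0=1/4$ and variables $x_a\in\Lambda_a$ for $1\le a\le k$, where each $\Lambda_a$ is $\mathbb Z$ or $\mathbb Z+\frac12$. It has finitely many constraints $(a,b,m)$, with distinct $a,b\in\{0,\dots,k\}$ and an integer $m\ge0$. The order of $a$ and $b$ is immaterial. We require two conditions:

1. Every $a\ge1$ occurs in some constraint $(0,a,m)$.
2. If $a,b\ge1$ in a constraint $(a,b,m)$, then $(m-1)/2\in\Lambda_a-\Lambda_b$.

Let $X(\Sigma)$ be the set of points with $|x_a-x_b|<m/2$ for all constraints.

For $F\in\mathbb F_p[y_1,\dots,y_k]$, let $\deg_{\mathbf u}F$ be the degree in $t$ of $F(\mathbf y+t\mathbf u)$, with $\deg 0=-\infty$. Let $\mathbf e_1,\dots,\mathbf e_k$ be the unit vectors, and put $\mathbf e_0=\mathbf 0$. Let $\mathcal D(\Sigma)$ be the space of all $F$ with $\deg_{\mathbf e_a-\mathbf e_b}F<m$ for all constraints.

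*Lemma 1:* Every system satisfies $\dim\mathcal D(\Sigma)\le|X(\Sigma)|$.

*Proof:* We use induction on $k$ and, for fixed $k$, on the sum of the integers $m$. For $k=0$, both sides equal 1. If some $m$ is zero, then $\mathcal D(\Sigma)=0$.

Otherwise, list the constraints involving $k$ as $(a_i,k,m_i)$, and form two systems:

- In $\Sigma^-$, each $m_i$ is lowered by 1 and $\Lambda_k$ is shifted by $1/2$.
- In $\Sigma'$, the variable $x_k$ and its constraints are removed. The constraint $(a_i,a_{i'},m_i+m_{i'}-1)$ is added whenever $a_i\ne a_{i'}$.

Both systems satisfy conditions 1 and 2.

Consider the map $F\mapsto F|_{y_k=0}$ on $\mathcal D(\Sigma)$. Directional degrees add under multiplication, so its kernel is $y_k\mathcal D(\Sigma^-)$. Setting $s=t$ in $F(\mathbf y+s\mathbf u+t\mathbf u')$ gives

$$\deg_{\mathbf u+\mathbf u'}F\le\deg_{\mathbf u}F+\deg_{\mathbf u'}F.$$

Hence $F$ has degree at most $m_i+m_{i'}-2$ along $\mathbf e_{a_i}-\mathbf e_{a_{i'}}$, and the image of the map lies in $\mathcal D(\Sigma')$. Therefore

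$$\dim\mathcal D(\Sigma)\le\dim\mathcal D(\Sigma^-)+\dim\mathcal D(\Sigma').\tag{6}$$

Now fix $\mathbf x'=(x_1,\dots,x_{k-1})$ satisfying the constraints that do not involve $k$. The set $J_i=\{z\in\Lambda_k:|z-x_{a_i}|<m_i/2\}$ consists of $m_i$ consecutive points, because the ends of the defining interval are not in $\Lambda_k$.

The admissible values of $x_k$ in $\Sigma$ form $J=\bigcap_iJ_i$. The admissible values in $\Sigma^-$ are the midpoints of consecutive elements of $J$. There is exactly one fewer of them if $J\neq\emptyset$, and there are none otherwise.

Suppose that $\mathbf x'\in X(\Sigma')$ and $J=\emptyset$. Then some $J_i$ lies entirely to the left of some $J_{i'}$. Intervals with a common center are nested, so $a_i\ne a_{i'}$. If $a_i\neq0$, condition 2 gives

$$x_{a_i}+(m_i-1)/2=\max J_i\le x_{a_{i'}}-m_{i'}/2.$$

This violates the added constraint. If $a_{i'}\neq0$, the same argument applies to $\min J_{i'}$. Thus $J\neq\emptyset$ for every $\mathbf x'\in X(\Sigma')$, and

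$$|X(\Sigma)|\ge|X(\Sigma^-)|+|X(\Sigma')|.\tag{7}$$

Combining (6) and (7) completes the induction. ■

To pass from arbitrary sets to polynomials, we reduce roots of unity modulo $p$. This device is classical, and a related use for sumsets appears in [17].

*Theorem 1:* Let $q$ be a power of a prime $p\ge2S-1$. Consider a finite loopless multigraph on $\{1,\dots,k\}$, in which edge $e$ has ends $a_e,b_e$. Let $g_a,f_e:\mathbb Z_q\to[0,\infty)$. Assume that each $g_a$ is nonzero at no more than $S$ points, and that every nonempty level set $\{f_e>s\}$, $s>0$, has odd size. Then

$$\sum_{\mathbf x\in\mathbb Z_q^k}\prod_ag_a(x_a)\prod_ef_e(x_{a_e}-x_{b_e})\le\sum_{\mathbf x\in\mathbb Z^k}\prod_ag_a^+(x_a)\prod_ef_e^+(x_{a_e}-x_{b_e}).\tag{8}$$

*Proof:* Each function is an integral of the indicators of its level sets. It therefore suffices to treat indicators of nonempty sets $A_a$ and $B_e$, with $|A_a|=n_a\le S$ and $|B_e|=m_e$ odd. The left side then counts a set $Z\subset\mathbb Z_q^k$. The right side is $|X(\Sigma)|$, where all $\Lambda_a=\mathbb Z$ and the constraints are $(0,a,n_a)$ and $(a_e,b_e,m_e)$.

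Put $\zeta=e^{j2\pi/q}$. Let $M$ be the quotient of $\mathbb Z[\zeta][z_1,\dots,z_k]$ by the polynomials

$$\prod_{\alpha\in A_a}(z_a-\zeta^\alpha),\qquad\prod_{\beta\in B_e}(z_{a_e}-\zeta^\beta z_{b_e}).$$

The polynomials of the first kind are monic, so $M$ is the cokernel of a finite matrix over $\mathbb Z[\zeta]$. Evaluation at the distinct points $(\zeta^{x_1},\dots,\zeta^{x_k})$, for $\mathbf x\in Z$, maps $M\otimes_{\mathbb Z[\zeta]}\mathbb C$ onto $\mathbb C^Z$.

The $q$-th cyclotomic polynomial takes the value $p$ at 1. Hence $\zeta\mapsto1$ defines a ring homomorphism to $\mathbb F_p$, under which the rank of a matrix cannot increase. With $w_a=z_a-1$, we obtain

$$|Z|\le\dim R,\qquad R=\mathbb F_p[w_1,\dots,w_k]\big/\big(w_a^{n_a},\,(w_{a_e}-w_{b_e})^{m_e}\big).\tag{9}$$

Write $\exp_S(u)=\sum_{i<S}u^i/i!$. To a linear functional $\xi$ on $R$, associate the polynomial

$$F_\xi(\mathbf y)=\xi\Big(\prod_a\exp_S(y_aw_a)\Big).$$

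Its coefficients determine $\xi$, so the linear map $\xi\mapsto F_\xi$ is injective.

Since $w_a^S=0$, translating $\mathbf y$ by $t\mathbf e_a$ multiplies the product by $\exp_S(tw_a)$. This factor has degree less than $n_a$ in $t$. Translating by $t(\mathbf e_a-\mathbf e_b)$ multiplies the product by

$$\exp_S(tw_a)\exp_S(-tw_b)=\sum_{i=0}^{2S-2}\frac{t^i(w_a-w_b)^i}{i!},$$

where the factorials are invertible because $p>2S-2$. If $a,b$ are the ends of $e$, this factor has degree less than $m_e$. Hence $F_\xi\in\mathcal D(\Sigma)$. By (9) and Lemma 1, $|Z|\le\dim\mathcal D(\Sigma)\le|X(\Sigma)|$. ■

For odd $p$, the condition $p\ge2S-1$ is necessary. If it fails, take a single edge, let $B$ be the subgroup of order $p$, and let $A_1=A_2\subset B$ have $(p+3)/2\le S$ elements. All pairs are counted on the left of (8), but not on the right.

### C. Upper Bound of the Mean Square Error

Applying Theorem 1 to cycles compares all moments of $\mathbf G$ at once.

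*Theorem 2:* Consider any pilot pattern and any support of size $S$.

(a) We have $\lambda_{\min}(\mathbf G)\ge1-\lambda$, and $\operatorname{tr}\mathbf G^k\le\operatorname{tr}(\mathbf I+\mathbf T)^k$ for all integers $k\ge1$.

(b) Let $\mathbf V$ be diagonal and nonnegative. If $\mathbf G_\star+\mathbf V_\star$ is positive definite, then so is $\mathbf G+\mathbf V$, and

$$\operatorname{tr}(\mathbf G+\mathbf V)^{-1}\le\operatorname{tr}(\mathbf G_\star+\mathbf V_\star)^{-1},\qquad\det(\mathbf G+\mathbf V)\ge\det(\mathbf G_\star+\mathbf V_\star).\tag{10}$$

(c) Use the plain list. Suppose that $\mu_1>\dots>\mu_S$ and that $\mathbf G_\star$ is positive definite. Then $\operatorname{tr}\mathbf G^{-1}=\operatorname{tr}\mathbf G_\star^{-1}$ if and only if the taps have a constant spacing $\delta$ and, for some real $\alpha$, $\phi_{m\delta}=-\mu_me^{jm\alpha}$ for $1\le m<S$.

*Proof:* For the plain list, regard the taps as elements of $\mathbb Z_q$ with $q>2L$ prime. For the folded list, take $q=N$. Define $f(0)=1$ and $f(\pm\ell)=|\phi_\ell|$ for the listed lags, and let $f$ vanish elsewhere. Its nonempty level sets have odd size, and $f^+(\pm m)=\mu_m$ for $m\ge1$.

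The entries of $\mathbf I\pm\mathbf E$ have moduli $f(\Delta_a-\Delta_b)$. For nonnegative diagonal matrices $\mathbf D_i$, Theorem 1 on the $k$-cycle therefore gives

$$\Big|\operatorname{tr}\prod_{i=1}^k\mathbf D_i(\mathbf I\pm\mathbf E)\Big|\le\operatorname{tr}\prod_{i=1}^k\mathbf D_i^+(\mathbf I+\mathbf T),\tag{11}$$

where $\mathbf D_i^+$ has the rearranged diagonal. For $k=2$ the cycle is a double edge, and for $k=1$ the inequality is trivial.

(a) Take $\mathbf D_i=\mathbf I$. The plus sign gives the trace bound. With the minus sign, take $k$-th roots and let $k\to\infty$ through even values. This gives $\|\mathbf I-\mathbf E\|\le1+\lambda$, and hence $\lambda_{\min}(\mathbf G)\ge1-\lambda$.

(b) Put $\mathbf D=(2\mathbf I+\mathbf V)^{-1}$ and $\mathbf K=\mathbf D^{1/2}(\mathbf I-\mathbf E)\mathbf D^{1/2}$. Then

$$\mathbf G+\mathbf V=\mathbf D^{-1/2}(\mathbf I-\mathbf K)\mathbf D^{-1/2}.$$

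Define $\mathbf K_\star$ in the same way from $\mathbf D^+=(2\mathbf I+\mathbf V_\star)^{-1}$ and $\mathbf I+\mathbf T$. It is symmetric with nonnegative entries, so its norm is its largest eigenvalue. By hypothesis, this is less than 1. Even powers in (11) give $\|\mathbf K\|\le\|\mathbf K_\star\|<1$. Thus $\mathbf G+\mathbf V$ is positive definite, and

$$\operatorname{tr}(\mathbf G+\mathbf V)^{-1}=\sum_{k\ge0}\operatorname{tr}(\mathbf D\mathbf K^k),\qquad-\ln\det(\mathbf G+\mathbf V)=\ln\det\mathbf D+\sum_{k\ge1}\frac{\operatorname{tr}\mathbf K^k}{k}.$$

By (11) and $(\mathbf D^2)^+=(\mathbf D^+)^2$, every term is at most the corresponding term for $\mathbf G_\star+\mathbf V_\star$.

(c) Equality of the traces forces equality in every term of the first series. In particular, $\operatorname{tr}\mathbf E^2=2\mathbb W$ and $\operatorname{tr}(-\mathbf E)^3=\operatorname{tr}\mathbf T^3$.

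For $m<S$, let $\ell_m$ be the unique lag with $|\phi_{\ell_m}|=\mu_m$. For each $b$, the lags $\Delta_b-\Delta_a$ with $a<b$ are distinct, so

$$\sum_{a<b}|\phi_{\Delta_b-\Delta_a}|^2\le\mu_1^2+\dots+\mu_b^2.$$

Summed over $b$, both sides equal $\mathbb W$. Each inequality is therefore an equality, and these lags are exactly $\ell_1,\dots,\ell_b$. The gaps $\Delta_b-\Delta_{b-1}=\min_{m\le b}\ell_m$ are thus nonincreasing. Reading the support from the other end shows that they are nondecreasing. So they equal a constant $\delta$, and $\ell_m=m\delta$.

Write $-\phi_{m\delta}=\mu_me^{j\alpha_m}$. Equality of the third moments makes every product of entries of $-\mathbf E$ around a triangle positive. Hence $\alpha_{m+1}\equiv\alpha_m+\alpha_1 \pmod{2\pi}$, as claimed. Conversely, under the stated conditions a diagonal unitary matrix conjugates $\mathbf G$ to $\mathbf G_\star$. ■

Accordingly, $\operatorname{tr}\mathbf G_\star^{-1}$ can serve as a design metric when $\lambda<1$. It needs the same sorted list as $\mathbb W$ and one $S\times S$ inversion.

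### D. Threshold for Support Recovery

Seen from a tap $\ell\notin\Delta$, each listed lag occurs at most twice. Therefore

$$\sqrt S\,\|\mathbf\Psi^H\mathbf c_\ell\|_2\le\gamma,\qquad\gamma^2=S\sum_{i=1}^S\mu_{\lceil i/2\rceil}^2.\tag{12}$$

We bound $\gamma$ and $\lambda$ jointly. The argument uses the reversal symmetry of $\mathbf T$, which a general $\mathbf G$ lacks.

*Lemma 2:* For every $S\ge2$, we have $\gamma+\lambda\le3\sqrt{\mathbb W}$.

*Proof:* For $S=2$, we have $\gamma=2\mu_1$ and $\lambda=\mu_1=\sqrt{\mathbb W}$. For $S\ge3$, the Cauchy–Schwarz inequality reduces the claim to

$$\gamma^2/5+\lambda^2/4\le\mathbb W.\tag{13}$$

Put $n=\lfloor S/2\rfloor$, $t=1-1/S$ and $c=\lambda/(S-1)$. The matrix $\mathbf T$ commutes with reversal. Adding a nonnegative eigenvector for $\lambda$ to its reversal gives a symmetric eigenvector.

Let $\mathbf T_-$ be the restriction of $\mathbf T$ to antisymmetric vectors. Its eigenvalues are among the other $S-1$ eigenvalues of $\mathbf T$. Those have mean $-c$, and their squared deviations from the mean sum to $2\mathbb W-\lambda^2/t$. Hence

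$$\lambda^2\le t\big(2\mathbb W-\|\mathbf T_-+c\mathbf I\|_F^2\big).\tag{14}$$

Number the pairs of mirror positions from the center outward. In the resulting orthonormal basis,

$$(\mathbf T_-)_{ab}=\mu_{|a-b|}-\mu_{a+b+S-2n-1},\qquad1\le a,b\le n.$$

For $S=4$, the diagonal entries give

$$\|\mathbf T_-+c\mathbf I\|_F^2\ge\tfrac12(\mu_1-\mu_3)^2\ge\tfrac25\mu_1^2-2\mu_3^2.$$

Since $\gamma^2=8(\mu_1^2+\mu_2^2)$, the left side of (13) is at most $2.65\mu_1^2+2.35\mu_2^2+0.75\mu_3^2$. This is at most $\mathbb W$, because $\mu_1\ge\mu_2$.

For all other $S\ge3$, keep only the entries with $a\ne b$ and $a+b\ge n+2$. To each, apply $(u-v)^2\ge\frac23u^2-2v^2$. Among these entries, a first subscript $m\le n$ occurs $2\lfloor(n-m)/2\rfloor$ times. A second subscript $m$ exceeds $S-n$ and occurs at most $S-m$ times. Thus (14) yields

$$\mathbb W-\gamma^2/5-\lambda^2/4\ge\sum_{m=1}^{S-1}r_m\mu_m^2,$$

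where

$$r_m=\frac{S+1}{2S}(S-m)-\frac{2S}5+\frac t3\Big\lfloor\frac{n-m}2\Big\rfloor\qquad\text{for }m\le n.$$

For $m>S-n$, we have $r_m=(S-m)/S>0$. For odd $S$, the remaining coefficient is $r_{n+1}=(n^2+n-1)/(5S)>0$.

Both $r_m$ and $\mu_m^2$ are nonincreasing for $m\le n$. By Chebyshev's sum inequality, it suffices to check that $\sum_{m\le n}r_m\ge0$. Using $\sum_{m=1}^n\lfloor(n-m)/2\rfloor\ge n(n-2)/4$, we find

$$\sum_{m=1}^nr_m\ge\begin{cases}(4n^2-10n-5)/120,&S=2n,\\[2pt] n(2n^2+2n+3)/(30S),&S=2n+1.\end{cases}$$

The first expression is positive for $n\ge3$, and the second for $n\ge1$. ■

With Lemma 2 available, the remaining step is the standard induction for OMP; compare [4], [6].

*Theorem 3:* Let $S\ge2$, and suppose that

$$\mathbb W<\frac19,\qquad\min_{a\in\Delta}|h_a|>\frac{2\|\mathbf v\|_2}{1-3\sqrt{\mathbb W}}.\tag{15}$$

Then OMP selects exactly $\Delta$, and

$$\|\mathbf h-\hat{\mathbf h}_{OMP}\|_2^2\le\frac{\|\mathbf v\|_2^2}{1-\lambda}\le\frac{\|\mathbf v\|_2^2}{\lambda_{\mathbb W}}.\tag{16}$$

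*Proof:* Suppose that all selections so far are correct and that $s\ge1$ taps remain. Projecting the signal and the noise away from the selected columns gives the residual $\mathbf\Psi\mathbf z+\mathbf v'$. Here $\|\mathbf v'\|_2\le\|\mathbf v\|_2$, the vector $\mathbf z$ agrees with $\mathbf h$ on the remaining taps, and $\mathbf G\mathbf z$ vanishes on the selected ones.

By Theorem 2(a), some remaining tap $a$ satisfies

$$|\mathbf c_a^H\mathbf\Psi\mathbf z|\ge(1-\lambda)\|\mathbf z\|_2/\sqrt s.$$

By (12), every $\ell\notin\Delta$ satisfies $|\mathbf c_\ell^H\mathbf\Psi\mathbf z|\le\gamma\|\mathbf z\|_2/\sqrt s$.

Since $\|\mathbf z\|_2/\sqrt s\ge\min_{a\in\Delta}|h_a|$, Lemma 2 and (15) show that the gap between these bounds exceeds $2\|\mathbf v\|_2$. Noise changes each correlation by at most $\|\mathbf v\|_2$, and the selected columns are orthogonal to the residual. The next selection is therefore a new tap of $\Delta$.

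After $S$ iterations, the error is $\mathbf\Psi^\dagger\mathbf v$. Theorem 2(a) and Section III-A then give (16). ■

## IV. Performance Evaluation

We evaluate the bounds analytically. The following lemma supplies pilot patterns with nearly prescribed correlations.

*Lemma 3:* Let $\nu_1,\nu_2,\dots\ge0$ be finitely supported, with $\sum_\ell\nu_\ell\le1/2$. Fix $L$, $\varepsilon>0$ and $P>4\varepsilon^{-2}\ln(4L)$. For all sufficiently large $N$, some pattern with $P$ pilots has $|\phi_\ell+\nu_\ell|<\varepsilon$ for $1\le\ell<L$.

*Proof:* Draw $P$ independent frequencies from the density $1-2\sum_\ell\nu_\ell\cos2\pi\ell\theta$ on $[0,1)$. The mean of $e^{-j2\pi\ell\theta}$ is $-\nu_\ell$. Apply Hoeffding's inequality to the real and imaginary parts. The probability that some empirical mean deviates by $\varepsilon$ or more is at most $4Le^{-P\varepsilon^2/4}<1$. Fix a good outcome with distinct frequencies, and round them to multiples of $1/N$. ■

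The density is positive almost everywhere, so all limiting Gramian matrices in Lemma 3 are positive definite.

*Optimality of Theorem 2.* Take any sorted list with $\mu_1+\dots+\mu_{S-1}\le1/2$. This includes every list satisfying $(2S-1)\mathbb M<1$. Apply Lemma 3 with $\nu_m=\mu_m$ for $m<S$ and $\nu_m=0$ otherwise. As $\varepsilon\to0$, the first $S-1$ sorted correlations tend to the given list, and the Gramian matrix of $S$ consecutive taps tends to $\mathbf G_\star$. Hence no bound depending continuously on these values improves (10), even for $P\ll L$.

Equality also occurs exactly. Use every subcarrier except a guard band of odd width $g\ge3$ centered at 0. Then

$$\phi_\ell=-\frac{\sin(\pi g\ell/N)}{P\sin(\pi\ell/N)}.$$

As a function of real $\ell$, this is negative and decreases in modulus on $0<\ell\le N/(2g)$. On $[N/(2g),N/2]$, its modulus is at most the value at $N/(2g)$. If $S-1\le N/(2g)$ and $S\le L\le N/2$, consecutive taps therefore give $\mathbf G=\mathbf G_\star$.

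*Comparison with (5).* Let $S=5$, as in the simulations of [1], and take the list $(0.4,0,0,0)$. Then $\lambda_{\mathbb W}<0$, so (5) gives no information. Theorem 2 bounds the LS error by

$$\sigma^2\sum_{i=1}^5\frac1{1-0.8\cos(i\pi/6)}<7.23\,\sigma^2.$$

Orthogonal columns would give $5\sigma^2$.

*Optimality of Theorem 3.* Let $N=L=4$, $\Omega=\{1,2,3\}$ and $S=2$. All correlations equal $-1/3$, so $\mathbb W=1/9$. The channels $(1,1,0,0)$ and $(0,0,-1,-1)$ give the same observations, and no algorithm can recover both. Thus $1/9$ is the largest constant valid for all $S$.

Little can be gained for large even $S=2n$. Fix $1<\eta\le1.3$, and put $a=7\eta/(26n)$ and $b=3\eta/(26n)$. Apply Lemma 3 with $L>2n$, taking $\nu_\ell=a$ for $\ell\le n$, $\nu_\ell=b$ for $n<\ell\le2n$, and $\nu_\ell=0$ otherwise. In the limit $\varepsilon\to0$,

$$\mathbb W=\tfrac12n(3n-1)a^2+\tfrac12n(n-1)b^2<\tfrac3{26}\eta^2.$$

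Take $\Delta=\{0,\dots,2n\}\setminus\{n\}$, with tap values $\mathbf G^{-1}\mathbf 1$. These values are positive, by the Neumann series. Without noise, every active column has correlation 1 with the observation.

Exactly $n(n+1)/2$ pairs of taps are more than $n$ apart. Thus $\mathbf 1^T\mathbf G\mathbf 1=S(1-\tau)$, where $\tau=(2n-1)a-(a-b)(n+1)/2$. By the Cauchy–Schwarz inequality, the inactive column $n$ has correlation of modulus

$$a\,\mathbf 1^T\mathbf G^{-1}\mathbf 1\ge\frac{aS}{1-\tau}.$$

This exceeds 1 for large $n$, because $aS+\tau=\eta\,(1-9/(26n))$. The strict inequalities persist for small $\varepsilon>0$, so OMP errs in its first iteration. Every constant above $3/26\approx0.1154$ therefore fails for all large even $S$, and $3/26$ is within 4% of $1/9$.

*Comparison with coherence conditions.* For a flat list, the condition $(2S-1)\mathbb M<1$ suggests the limiting threshold $\mathbb W=1/8$. The last example shows that this value is not valid in general.

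In the other direction, Theorem 3 does not follow from the cumulative coherence test of [3]. Suppose that the first $S/2$ lags have a common modulus $a$ and the others vanish. That test then requires $(2S-1)a<1$, and it fails at values of $\mathbb W$ tending to $3/32<1/9$.

## V. Conclusion

The equally spaced configuration behind the criterion of [1] bounds every moment of the Gramian matrix. With negative correlations, it also bounds the known-support MSE whenever the extremal matrix is positive definite. This bound is optimal for all lists whose first $S-1$ entries sum to at most $1/2$. In addition, $\mathbb W<1/9$ guarantees support recovery by OMP under (15), and $1/9$ is the best constant independent of $S$. We have not determined the best constant for each fixed $S\ge3$, nor the exact worst case for every list of larger sum.
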